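# The Optimal Error of Pruning a Random Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error caused by deleting a fraction $p$ of the weights of a fully-connected network with independent random weights. Qian and Klabjan (2021) bound the error of magnitude-based pruning over the unit ball by $O(p^{1/2})$. We improve this to $O(p^{3/2})$, with exponentially small failure probability and for more general weight distributions. We then determine the best exponent that any mask can achieve. For ReLU networks of depth $l$ and width polynomial in the input dimension, the least relative root-mean-square error is $p^{\beta_l+o(1)}$ for an explicit $\beta_l$. The same holds for the uniform error under conditions on the input and output dimensions. Up to depth five, $\beta_l=3/2$ and magnitude-based pruning is optimal. From depth six on it is not, and $\beta_l$ grows like $l^2/(9\pi^2)$.

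## 1. Introduction

Large neural networks are costly to store and to evaluate, and a common remedy is to set some weights to zero. The most popular rule deletes the weights of smallest magnitude (Han et al., 2015). Much of the theory of pruning concerns the lottery ticket hypothesis (Frankle & Carbin, 2019), where a large auxiliary network is pruned to imitate a smaller target. Less is known about pruning the target itself.

Qian and Klabjan (2021) analyze this problem for random targets. Their Theorem 1 takes a fully-connected network (FCN) of width $d$ with uniformly distributed weights and deletes the $\lfloor D^{1-\alpha}\rfloor$ smallest of the $D$ weights in each inner layer. Both the uniform error and the failure probability are $O(d^{-\alpha})$. In terms of the pruned fraction $p=d^{-2\alpha}$, both are $O(p^{1/2})$. This leaves open the true error of the rule, and whether another mask can do better.

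We address both questions.

1. **Magnitude-based pruning has uniform error $O(p^{3/2})$** (Theorem 1). For error $\epsilon$ and failure probability $\delta$, the prunable fraction of a wide network rises from order $\min\{\epsilon,\delta\}^2$ to order $\epsilon^{2/3}$.
2. **A different data-free rule has a strictly better exponent** for ReLU networks of depth $l\ge6$ (Theorem 2 and Proposition 1).
3. **No mask improves on the better of these two exponents** (Theorem 3). The mask may depend on all the weights, and it may use one layer to compensate for another.

The third result is the main technical contribution. It shows in particular that, at any polynomial width, deleting a fixed fraction of the weights causes a relative error bounded away from zero.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 gives the upper bounds, Section 5 gives the lower bound, and Section 6 lists what remains open. Appendix A collects standard tools and Appendix B contains the proofs.

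## 2. Literature Review

**Pruning the Target Network.** Apart from Qian and Klabjan (2021), two works are closest to ours. El Cheairi et al. (2025) prune a constant fraction of suitable layers of a wide network without assuming independent weights. Their procedure rescales the surviving weights and inserts projections, and its error is averaged over the data. Koyuncu (2026) computes the infinite-width error of neuron-wise magnitude pruning at finitely many fixed inputs. The exponent $3/2$ at a fixed input can be read from that recursion. Theorem 1 holds at finite width and for all inputs at once, and Theorem 3 concerns all masks.

**Lower Bounds.** Malach et al. (2020) and Pensia et al. (2020) study how large a random network must be to contain an approximation of a separate target. The latter obtain a lower bound by counting masks, as we do in our final step. Gao et al. (2019) and Isik et al. (2022) apply rate-distortion theory to compression, for linear or shallow models and for distortion measured on the weights, respectively. In a deep network the difficulty is that distant weights may compute nearby functions. We know of no earlier sharp lower bound over all masks of a deep target.

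**Random ReLU Networks.** Correlations propagate through the kernel of Cho and Saul (2009), and their growth with depth is quantified by Hayou et al. (2019). Luther and Seung (2019) observe that deep neurons therefore fluctuate little around their means. Deleting rarely active neurons is a heuristic of Hu et al. (2016). Theorem 2 combines these two ideas. A Gaussian tail exponent of the same form appears in the early-exit analysis of Koyuncu (2026).

Our lower bound reads weights from Hermite coefficients, as Awasthi et al. (2021) do for one hidden layer. It also replaces the activation by a smooth one, in the spirit of Daniely et al. (2023), and uses the cavity idea from statistical physics.

## 3. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\zeta,\zeta'$ for independent standard normal variables. Positive constants $c,C$ may change from line to line.

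The target network has depth $l\ge3$ and is given by
$$F(x)=W_l^*\sigma_{l-1}\big(W_{l-1}^*\cdots\sigma_1(W_1^*x)\big),\qquad W_k^*=\frac{K\,X_k}{\sqrt{\max\{d_k,d_{k-1}\}}}\in\mathbb R^{d_k\times d_{k-1}}. \tag{1}$$
Here $K>0$ is fixed. The entries of all the $X_k$ are independent copies of a variable $\xi$ of variance one. Put $D_k=d_kd_{k-1}$ and $d=\min\{d_1,\dots,d_{l-1}\}$.

A subnetwork $f$ is obtained by setting some entries of $W_2^*,\dots,W_{l-1}^*$ to zero. As in Qian and Klabjan (2021), the first and last matrices are kept and nothing is rescaled. We use the two errors
$$\mathrm{err}_\infty(f)=\sup_{\|x\|\le1}\|f(x)-F(x)\|,\qquad \mathrm{err}_2(f)=\big(\mathbb E_x\|f(x)-F(x)\|^2\big)^{1/2},$$
where $\mathbb E_x$ averages over the unit sphere. Clearly $\mathrm{err}_2\le\mathrm{err}_\infty$.

The **ReLU model** is the following special case. Every $\sigma_k$ is the ReLU, $d_1=\dots=d_{l-1}=d\ge\max\{d_0,d_l\}$, and $\xi$ is either uniform on $[-\sqrt3,\sqrt3]$ or standard normal. It has $N=(l-2)d^2$ prunable weights. A subnetwork is *$p$-pruned* if at least $pN$ of them are deleted.

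For this model put $\sigma(z)=\sqrt2\max\{z,0\}$ and
$$a^0=x,\qquad z^k=X_ka^{k-1},\qquad a^k=\sigma(z^k)/\sqrt d. \tag{2}$$
Then $F=Sz^l/\sqrt{d_l}$, where $S=K^l2^{-(l-1)/2}\sqrt{d_l/d}$. Since $\mathbb E\|F(x)\|^2=S^2$ for every unit vector $x$, dividing an error by $S$ gives the relative error.

If $Z,Z'$ are standard normal with correlation $\rho$, then $\mathbb E\sigma(Z)\sigma(Z')$ equals
$$\mathcal K(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{\pi}.$$
Define $\rho_1=0$, $\rho_{k+1}=\mathcal K(\rho_k)$ and
$$\beta_l=\max\Big\{\frac32,\ \frac1{2(1-\rho_{l-1})}\Big\}.$$

| $l$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $\rho_{l-1}$ | 0.318 | 0.494 | 0.605 | 0.681 | 0.736 | 0.777 |
| $\beta_l$ | 1.5 | 1.5 | 1.5 | 1.567 | 1.894 | 2.244 |

The sequence $\rho_k$ increases, and $1-\rho_k\sim9\pi^2/(2k^2)$ (Hayou et al., 2019). Hence $\beta_l\sim l^2/(9\pi^2)$.

## 4. Pruning Fully-connected Neural Networks

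### 4.1 Magnitude-based Pruning

**Theorem 1.** *Let $F$ be as in (1), and suppose that*

*(i) each $\sigma_k$ is $L_k$-Lipschitz with $\sigma_k(0)=0$;*

*(ii) $d\ge\max\{d_0,d_l\}$;*

*(iii) $\xi$ is symmetric, atomless and sub-Gaussian, and there is $\Lambda$ with $\mathbb P(|\xi|\le\Lambda t)\ge t$ for $0\le t\le1/2$.*

*Let $p\in(0,1/4]$ and $\delta\in(0,1)$ satisfy $pd\ge\log(14ld/\delta)$. Fix integers $s_k\le pD_k$, and let $f$ delete the $s_k$ entries of $W_k^*$ of smallest magnitude, $1<k<l$. Then, with probability at least $1-\delta$,*
$$\mathrm{err}_\infty(f)\le Cp^{3/2}\min\Bigg\{1,\sqrt{\frac{d_l+d_0\log(1/p)+\log(1/\delta)}{d}}\Bigg\},\qquad \mathrm{err}_2(f)\le Cp^{3/2}\sqrt{\frac{d_l}{\delta d}}.$$
*The constant $C$ depends only on $l$, $K$, the $L_k$ and the law of $\xi$.*

Assumptions (i) and (ii) are those of Qian and Klabjan. Assumption (iii) covers their uniform law as well as the Gaussian law. Their Theorem 1 follows by taking $p=d^{-2\alpha/3}$. For $\alpha<1/2$ we may instead take $p=d^{-2\alpha}$. Their mask then has error $O(d^{-3\alpha})$, with failure probability at most $14ld\exp(-d^{1-2\alpha})$.

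The exponent $3/2$ is exact for this rule at every depth.

**Proposition 1.** *In the ReLU model, fix $p\in(0,1/4]$ and $\delta\in(0,1)$, and take $s_k=\lfloor pd^2\rfloor$. For all large $d$, with probability at least $1-\delta$, we have $\mathrm{err}_2(f)\ge cp^{3/2}S$, where $c>0$ depends only on $\delta$.*

### 4.2 Pruning Rarely Active Neurons

The second rule estimates the mean pre-activations by one forward pass that uses no data. Define
$$\bar\sigma_k(\mu)=\mathbb E\,\sigma\big(\mu+\sqrt{1-\rho_k}\,\zeta\big),\qquad \bar z^1=0,\qquad \bar a^k=\bar\sigma_k(\bar z^k)/\sqrt d,\qquad \bar z^{k+1}=X_{k+1}\bar a^k.$$

**Theorem 2.** *In the ReLU model, fix $p\in(0,1/(8l)]$ and $\delta\in(0,1)$. Put*
$$\rho=\rho_{l-1},\qquad \epsilon_p=\big(p\log(1/p)\big)^{\frac1{2(1-\rho)}},$$
*and choose $t$ with $\mathbb P(\zeta\le-t)=2(l-2)p$. Let $f$ delete every row $i$ of $W_{l-1}^*$ for which $\bar z_i^{l-1}\le-\sqrt\rho\,t$. There are $C=C(l,\delta)$ and $c=c(l,p)>0$ such that, for all large $d$, the following hold with probability at least $1-\delta$.*

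*(a) $f$ is $p$-pruned and $\mathrm{err}_2(f)\le C\epsilon_pS$.*

*(b) If $d_0\le cd$, then $\mathrm{err}_\infty(f)\le C\epsilon_pS\sqrt{1+(d_0/d_l)\log(1/p)}$.*

This exponent exceeds $3/2$ exactly when $\rho_{l-1}>2/3$, that is, when $l\ge6$.

## 5. A Lower Bound for All Masks

### 5.1 The Optimal Exponent

**Theorem 3.** *Consider the ReLU model with $d_0\ge d^\gamma$ for a fixed $\gamma>0$. Suppose that either*

*(i) $\beta>\beta_l$, or*

*(ii) $\beta=3/2$, $l\le5$ and $d_l\ge2$.*

*For every $\delta\in(0,1)$ there is $c=c(l,\gamma,\beta,\delta)>0$ with the following property. For each fixed $p\in(0,1)$ and all large $d$, with probability at least $1-\delta$, every $p$-pruned subnetwork $f$ satisfies*
$$\mathrm{err}_\infty(f)\ \ge\ \mathrm{err}_2(f)\ \ge\ c\,p^{\beta}S.$$

Combining the three theorems gives the following, where first $d\to\infty$ and then $p\to0$.

**Corollary 1.** *In the ReLU model with $d_0\ge d^\gamma$, for any fixed $\delta$ and with probability at least $1-\delta$,*
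$$\min_{f\ p\text{-pruned}}\mathrm{err}_2(f)=p^{\beta_l+o(1)}S.$$
*The same holds for $\mathrm{err}_\infty$ provided $d_0=O(d_l)$ and, when $l\ge6$, $d_0=o(d)$.*

For example, take $l\le5$ and $d_0=d_l=d$. The least uniform error is then $\Theta(p^{3/2})$, and magnitude-based pruning attains it. Under the hypotheses of Qian and Klabjan, no pruning rule can therefore guarantee a fraction of larger order than $\epsilon^{2/3}$.

### 5.2 Further Discussions and Proof Outlines

The upper bounds have short explanations. The smallest fraction $p$ of the entries have relative size $O(p)$ and fill a fraction $O(p)$ of each row and column. They therefore form a matrix of norm $O(p\sqrt p)$. In Theorem 2, a deleted neuron is active with probability about $p^{\rho/(1-\rho)}$, so the squared error is about $p\cdot p^{\rho/(1-\rho)}$.

For the lower bound, we show that any good approximation of $F$ reveals the weights, given a little side information. Consider the weight joining neuron $j$ to neuron $i$. Moving the input along the gradient of one neuron barely moves any other neuron. A high-order mixed derivative of $F$ along the two gradients therefore isolates this pair.

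After Gaussian averaging, these derivatives become inner products with nearly orthogonal Hermite polynomials. By Bessel's inequality, they are stable under every small $L^2$ perturbation of $F$. If the input is restricted to a subspace of dimension $n\le\sqrt d$, the gradients can be described with $o(d^2)$ bits. This is negligible beside the $pN$ deleted weights.

A good subnetwork thus predicts its own deleted weights. For a fixed mask those weights are independent of the subnetwork, and accurate prediction is unlikely enough for a union bound over all masks.

## 6. Discussion and Future Works

The best exponent for pruning a random ReLU network comes from one of two mechanisms. Small weights are the cheapest to delete up to depth five, and rarely active neurons are cheaper from depth six on.

Several questions remain.

- For the uniform error, our bounds do not match when $d_0\gg d_l$, or when $l\ge6$ and $d_0$ is proportional to $d$.
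- Theorem 2 deletes all its weights from one layer. If every inner layer must lose a fraction $p$, our results only place the exponent between $3/2$ and $\beta_l$.
- Theorems 2 and 3 keep $p$ and $l$ fixed as the width grows, and the constant in Theorem 1 may be exponential in $l$.
- We do not treat convolutional layers, dependent weights or retraining.

## Appendix A. Supporting Lemmas

In this appendix, the vector $w$ and the matrix $X$ have independent entries distributed as $\xi$.

**Lemma 1.**

*(a) (See Vershynin, 2018.) For a fixed vector $a$, the variable $w\cdot a$ has sub-Gaussian norm at most $C\|a\|$. For a fixed matrix $A$, $\operatorname{Var}(w^TAw)\le C\|A\|_F^2$. Each of the following has probability at least $1-2e^{-n}$:*

- *$\|X\|\le C\sqrt n$, if $X$ has at most $n$ rows and at most $n$ columns;*
- *$\|J^Tw\|\le C\sqrt n\|J\|$, if $J$ is a fixed matrix with $n$ columns.*

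*(b) (Bandeira & van Handel, 2016, Corollary 3.12, applied to the symmetric dilation.) Let $Y$ be an $n_1\times n_2$ matrix with independent symmetric entries bounded by $t$. Suppose they vanish outside a fixed pattern with at most $s$ positions in each row and column. Then $\mathbb P(\|Y\|>Ct\sqrt s)\le(n_1+n_2)e^{-s}$.*

*(c) Let $\xi$ be uniform or normal, and let $\|a\|=1$. Then $w\cdot a$ has density at most $1$, and $\mathbb E|w\cdot a|\ge\sqrt{2/\pi}$. For the uniform law these facts follow from Ball (1986) and Latała and Oleszkiewicz (1995), respectively.*

**Lemma 2.** *Let $\Delta$ be a fixed $L$-Lipschitz map on the unit ball of $\mathbb R^{d_0}$ with $\|\Delta(x)\|\le R\le L$. Let $X$ have $d_l$ rows. With probability at least $1-\delta$,*
$$\sup_{\|x\|\le1}\|X\Delta(x)\|\le CR\sqrt{d_l+d_0\log(2L/R)+\log(1/\delta)}.$$

*Proof.* The left side is the supremum of $\langle X,A\rangle$ over the matrices $A=v\Delta(x)^T$ with $\|v\|,\|x\|\le1$. This process has sub-Gaussian increments in the Frobenius metric. Its index set contains $0$ and has radius at most $R$. For $s\le1$ the set is covered by $(C/s)^{d_l}(CL/(sR))^{d_0}$ balls of radius $sR$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives the claim. ∎

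**Lemma 3.** *Fix $T$. Suppose that, as $d\to\infty$, the vectors $a_1,\dots,a_T$ have Gram matrix tending to $\Sigma$ and satisfy $\|a_t\|_\infty\to0$. Let $w(i)$ be any fixed coordinate of $w$. Then*
$$(w\cdot a_1,\dots,w\cdot a_T,w(i))\ \Rightarrow\ \mathcal N(0,\Sigma)\otimes\mathrm{Law}(\xi).$$
*For a test function of polynomial growth that is continuous almost everywhere under the limit law, the expectation converges. Its average over $d$ independent copies of $w$ converges in probability to the same limit.*

*If the $a_t$ are random, independent of $w$, and satisfy the hypotheses in probability, then the conclusions hold conditionally on them, in probability.*

*Proof.* Removing coordinate $i$ changes each sum by $o(1)$. The Lindeberg theorem then gives the limit law. All moments are bounded by Lemma 1(a), so expectations converge, and averages converge by Chebyshev's inequality. For the last statement, pass to almost surely convergent subsequences. ∎

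## Appendix B. Proofs

### B.1 Proof of Theorem 1

Choose $t_p\le2\Lambda p$ with $\mathbb P(|\xi|\le t_p)=2p$. Call an entry of $X_k$ *small* if its magnitude is at most $t_p$. Fix $1<k<l$ and put $n_k=\max\{d_k,d_{k-1}\}$. The hypotheses give $pd\ge1$ and $d\ge4$. In particular $n_ke^{-pn_k}\le de^{-pd}$.

Chernoff's bounds give two facts.

- There are at least $pD_k$ small entries, except with probability $e^{-pD_k/4}\le e^{-pd}$. In that case every deleted entry is small.
- Every row and column has at most $6pn_k$ small entries, except with probability $2n_ke^{-pn_k}$.

Condition on magnitudes for which both hold. The mask is now fixed, and the signs remain independent and symmetric. By Lemma 1(b), except with probability $2n_ke^{-pn_k}$, the pruned matrix $W_k$ satisfies
$$\|W_k-W_k^*\|\le CKn_k^{-1/2}\,t_p\sqrt{pn_k}\le Cp^{3/2}.$$
Lemma 1(a) also gives $\|W_k^*\|\le C$ for each $1\le k\le l$, except with probability $2e^{-d}$. The total failure probability is at most $7lde^{-pd}\le\delta/2$.

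Let $\Delta(x)$ be the difference between the last hidden layers of $F$ and $f$. Replacing one matrix at a time shows that $\|\Delta(x)\|\le Cp^{3/2}$ on the unit ball. The map $\Delta$ is also $C$-Lipschitz. Since $F-f=W_l^*\Delta$, we obtain $\mathrm{err}_\infty\le Cp^{3/2}$.

The map $\Delta$ is independent of $X_l$. Lemma 2, with failure probability $\delta/4$, gives the second term of the minimum. Finally, $\mathbb E_{X_l}\|X_l\Delta(x)\|^2=d_l\|\Delta(x)\|^2$. Markov's inequality gives the bound on $\mathrm{err}_2$ with failure probability $\delta/4$. ∎

### B.2 Proof of Theorem 2

Call a unit vector $x$ *$(k,\varsigma)$-regular* if $a=a^{k-1}(x)$ and $\bar a=\bar a^{k-1}$ satisfy
$$\big|\|a\|^2-1\big|\le\varsigma,\qquad \big|\|\bar a\|^2-\rho_k\big|\le\varsigma,\qquad a\cdot\bar a\ge\rho_k-\varsigma,\qquad \|a\|_\infty,\|\bar a\|_\infty\le\varsigma.$$

**Claim.** For $2\le k<l$ and $\varsigma>0$, there is $c>0$ such that, for large $d$, each fixed unit vector is $(k,\varsigma)$-regular with probability at least $1-e^{-cd}$.

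For $k=2$, every coordinate of $\bar a^1$ equals $(\pi d)^{-1/2}$, and $\rho_2=1/\pi$. Symmetry gives $\mathbb E\sigma(w\cdot x)^2=1$, and Lemma 1(c) gives $\mathbb E\sigma(w\cdot x)\ge\pi^{-1/2}$. Bernstein's inequality controls the averages over the rows. Sub-Gaussian tails control the largest coordinate.

For the inductive step, condition on the layers before $k$, and suppose that $x$ is $(k,\varsigma')$-regular. By Lemma 3 and compactness, a small enough $\varsigma'$ has the following effect. The expectations of $\sigma(z_i^k)^2$, $\bar\sigma_k(\bar z_i^k)^2$ and $\sigma(z_i^k)\bar\sigma_k(\bar z_i^k)$ are within $\varsigma/2$ of their values at some centered Gaussian pair $(Z,\bar Z)$ with variances $1,\rho_k$ and covariance at least $\rho_k$.

The first two Gaussian values are $1$ and $\rho_{k+1}$. The third is nondecreasing in the covariance, because its derivative is $\mathbb E\sigma'(Z)\bar\sigma_k'(\bar Z)\ge0$. At covariance $\rho_k$ it equals $\mathbb E\bar\sigma_k(\bar Z)^2=\rho_{k+1}$. Bernstein's inequality and sub-Gaussian tails complete the step, which proves the claim.

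Let $I$ be the set of deleted rows. By Lemma 3, $|I|/d\to2(l-2)p$ in probability. Hence $f$ is $p$-pruned with probability tending to one.

Let $\Delta(x)$ be $a^{l-1}(x)$ with the coordinates outside $I$ set to zero. Then $F-f=SX_l\Delta/\sqrt{d_l}$. For $k=l-1$, write the Gaussian pair as
$$\bar Z=\sqrt\rho\,\zeta,\qquad Z=b\zeta+\sqrt{1-b^2}\,\zeta',\qquad b\ge\sqrt\rho.$$
On $\{\zeta\le-t\}$ we have $Z_+\le(\sqrt{1-\rho}\,\zeta'-\sqrt\rho\,t)_+$. Since $2\mathbb E(\zeta'-u)_+^2\le e^{-u^2/2}$ for $u\ge0$,
$$\mathbb E\big[\sigma(Z)^2\mathbf 1\{\zeta\le-t\}\big]\le e^{-t^2/2}e^{-\rho t^2/(2(1-\rho))}=e^{-t^2/(2(1-\rho))}\le C\epsilon_p^2.$$
The last step uses $e^{-t^2/2}\le C(1+t)\mathbb P(\zeta\le-t)\le Cp\log(1/p)$.

Apply the argument of the inductive step to this test function. For each fixed unit vector $x$ it gives
$$\mathbb P\big(\|\Delta(x)\|>C\epsilon_p\big)\le e^{-c'd},\qquad c'=c'(l,p)>0. \tag{3}$$
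The fourth moment of $\|\Delta(x)\|$ is bounded, so $\mathbb E\|\Delta(x)\|^2\le C\epsilon_p^2$ for large $d$. Since $X_l$ is independent of $\Delta$, Markov's inequality proves (a).

With probability tending to one, $\Delta$ is $C$-Lipschitz. If $d_0\le cd$ for a small $c$, we can take a union bound in (3) over an $\epsilon_p$-net of the sphere. By homogeneity, $\|\Delta\|\le C\epsilon_p$ on the whole ball. Lemma 2 proves (b). ∎

### B.3 Proof of Proposition 1

Choose $t'$ with $\mathbb P(|\xi|\le t')=p/2$. Split each row of $X_{l-1}$ as $w_i'+w_i''$, where $w_i''$ holds the entries of magnitude at most $t'$. With probability tending to one, all these entries are deleted. This event depends only on the magnitudes. Since $\xi$ has bounded density, $\mathbb E\xi^2\mathbf 1\{|\xi|\le t'\}\ge cp^3$.

Fix a unit vector $x$ and put $a=a^{l-2}(x)$. By the claim in B.2 and the Lindeberg theorem, $w_i'\cdot a$ and $w_i''\cdot a$ are asymptotically independent centered normals, uniformly in $x$. So, with probability tending to one, at least $d/4$ rows satisfy $w_i'\cdot a\ge0$ and $|w_i''\cdot a|\ge cp^{3/2}$.

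Multiply each $w_i''$ by an independent random sign. This preserves the law of the weights and this set of rows. On the event above it also preserves $f$. In each of these rows, the two possible activations of $F$ differ by at least $cp^{3/2}$. One of them is therefore at least half that far from the activation of $f$. It follows that the difference $\Delta(x)$ between the vectors $a^{l-1}$ of $F$ and $f$ has norm at least $cp^{3/2}$, with probability tending to one.

By Lemma 1(c) and Markov's inequality applied to the number of small coordinates,
$$\mathbb P_{X_l}\big(\|X_l\Delta(x)\|\le s\sqrt{d_l}\,\|\Delta(x)\|\big)\le6s.$$
Thus, for each $x$, we have $\|f(x)-F(x)\|\ge c\delta p^{3/2}S$ with probability at least $1-\delta/2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ this holds on half of the sphere. ∎

### B.4 Reading the Weights from the Function

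This subsection constructs the test functions used for Theorem 3.

**Inputs.** We may assume $\gamma\le1/2$. Put $n=\lfloor d^\gamma\rfloor$, and fix an even integer $m\ge17/\gamma$ and a number $r\in(1/2,1)$. Let $U:\mathbb R^n\to\mathbb R^{d_0}$ be a linear isometry. Let $y_0$ and $g$ be independent $\mathcal N(0,I_n)$ vectors, independent of the weights. The *cloud* with base point $y_0$ is the conditional law, given $y_0$, of
$$y=\sqrt r\,y_0+\sqrt{1-r}\,g.$$
We write $\mathbb E_g$ for its expectation and $\langle\cdot,\cdot\rangle$ for its $L^2$ inner product.

**Smoothing.** For small $\eta>0$, let $\phi(z)=c_\eta\mathbb E\sigma(z+\eta\zeta)$, where $c_\eta=1+O(\eta)$ is chosen so that $\mathbb E\phi(\zeta)^2=1$. On the real line,
$$0\le\phi'\le2,\qquad |\phi(z)-\sigma(z)|\le C\eta(1+|z|). \tag{4}$$
The function $\phi''$ is $\sqrt2c_\eta$ times the $\mathcal N(0,\eta^2)$ density. So $\phi$ is entire, and each of its derivatives of positive order is bounded on the strip $|\operatorname{Im}z|\le1$.

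From now on, $z^k(y)$ and $a^k(y)$ are defined by (2) with $\phi$ in place of $\sigma$ and with $a^0=Uy/\sqrt n$. Let $\tilde{\mathcal K}$ be the analogue of $\mathcal K$ for $\phi$, and put
$$r_1=r,\qquad\tilde\rho_1=0,\qquad r_{k+1}=\tilde{\mathcal K}(r_k),\qquad\tilde\rho_{k+1}=\tilde{\mathcal K}(\tilde\rho_k).$$
As $\eta\to0$, $\tilde{\mathcal K}\to\mathcal K$ uniformly. In particular, $1-r_k$ is bounded below for $k\le l$ and all $\eta\le\eta_0(r,l)$.

**Conventions.** Constants $c,C$ do **not** depend on $\eta\le\eta_0$. Constants $C_\eta$ and rates of convergence may depend on it. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(d^{-q})$ for every $q$. We write $Y\prec b$, or $Y=O_\prec(b)$, if w.o.p. $|Y|$ is at most $b$ times a fixed power of $\log d$.

The real quantities whose moments we take are polynomially bounded in $d$, $\|y\|$ and the $\|X_k\|$. The exceptional events therefore contribute negligibly to those moments. All estimates are uniform in $U,d_0,d_l$ and, by exchangeability, in the choice of neurons.

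**Gradients.** For a neuron $\nu$ of layer $k$, let $w_\nu$ be its row of $X_k$ and let $z_\nu$ be its pre-activation. Then $\nabla z_\nu(y)=J(y)^Tw_\nu$, where $J$ is the Jacobian of $a^{k-1}$. W.o.p. all $\|X_k\|\le C\sqrt d$, and so $\|J\|\le Cn^{-1/2}$. For points $y,y'$ independent of the weights, Lemma 1(a) gives
$$\|\nabla z_\nu(y)\|\le C\ \text{ w.o.p.},\qquad \nabla z_\nu(y)\cdot\nabla z_{\nu'}(y')\prec n^{-1/2}\quad(\nu\ne\nu'). \tag{5}$$
For the second bound, we may assume that the layer of $\nu$ is not earlier than that of $\nu'$. Then $w_\nu$ is independent of $J(y)\nabla z_{\nu'}(y')$, whose norm is at most $Cn^{-1/2}$.

For a hidden neuron $i$ and an output neuron $o$, let $b_{i,o}(y)$ be $\sqrt d$ times the derivative of $z_o$ with respect to the activation $\phi(z_i)$. Define
$$u_i=\nabla z_i(y_0),\qquad \lambda_i(y)=\nabla z_i(y)\cdot u_i,\qquad \mu_i=\mathbb E_gz_i,\qquad B_{i,o}=\mathbb E_gb_{i,o}.$$

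**Lemma 4.** *Let $y,y'$ be independent samples from one cloud, and let $i$ be a neuron of layer $k<l$.*

*(a) The following limits hold in probability. The vectors $a^{k-1}(y)$, $a^{k-1}(y')$ and $\mathbb E_ga^{k-1}$ have $\ell_\infty$ norms tending to $0$. The first two have squared norms tending to $1$, and every other entry of the Gram matrix tends to $r_k$. For two independent clouds, the inner product of the two vectors $\mathbb E_ga^{k-1}$ tends to $\tilde\rho_k$.*

*(b) There is a constant $\kappa_k\in[c,C]$ with $\lambda_i(y)\to\kappa_k$ in $L^q$ for every finite $q$.*

*(c) $B_{i,o}=w_o\cdot\bar\tau_i$ for a vector $\bar\tau_i$ that is independent of $X_l$, and $\|\bar\tau_i\|\ge c$ with probability tending to one.*

*Proof.* (a) The coordinates of $a^0(y)$ are normal with variance at most $1/n$, so $\|a^0(y)\|_\infty\prec n^{-1/2}$. The limits for sample points hold at $k=1$ by the law of large numbers, and they propagate by Lemma 3. The norms have bounded moments of all orders, so the limits also hold in $L^2$. Taking conditional expectations gives the statements about the means.

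(b) We have $\lambda_i=w_i^TJ(y)J(y_0)^Tw_i$. The matrix in this form has rank at most $n$, and w.o.p. its norm is at most $C/n$. The conditional variance of $\lambda_i$ is therefore $O(1/n)$. The conditional mean is $1$ if $k=1$. Otherwise it is
$$\frac1d\sum_{j\text{ in layer }k-1}\phi'(z_j(y))\,\phi'(z_j(y_0))\,\lambda_j(y).$$
By induction and Lemma 3, this tends to $\kappa_k=\kappa_{k-1}\mathbb E\phi'(Z)\phi'(Z')$ for standard normals $Z,Z'$ with nonnegative correlation. The last factor lies between $(\mathbb E\phi'(\zeta))^2\ge c$ and $4$. Boundedness of all moments gives convergence in $L^q$.

(c) Let $\tau^k$ be the $i$-th coordinate vector, and for $k'>k$ put
$$\tau^{k'}(y)=d^{-1/2}\phi'(z^{k'}(y))\circ X_{k'}\tau^{k'-1}(y).$$
The chain rule gives the identity with $\bar\tau_i=\mathbb E_g\tau^{l-1}$.

We claim that, in each row of layer $k'$, the values of $X_{k'}\tau^{k'-1}$ at $y,y'$ are asymptotically centered and independent of the values of $z^{k'}$ at $y,y'$. For $k'=k+1$ this is the statement about $w(i)$ in Lemma 3. If it holds at $k'$, then $\tau^{k'}(y)$ and $\tau^{k'}(y')$ are asymptotically orthogonal to $a^{k'}(y)$ and $a^{k'}(y')$. Their $\ell_\infty$ norms are $\prec d^{-1/2}$. Lemma 3 then gives the claim at $k'+1$.

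Each layer therefore multiplies the limit of $\tau(y)\cdot\tau(y')$ by a factor $\mathbb E\phi'(Z)\phi'(Z')\ge c$. Averaging over $y,y'$ as in (a) bounds $\|\bar\tau_i\|^2$ from below. ∎

An *edge* $e=(i,j)$ joins a neuron $j$ of layer $k-1$ to a neuron $i$ of layer $k$, where $1<k<l$. Write $w_e$ for its entry of $X_k$. The next lemma isolates this entry.

**Lemma 5.** *Fix an edge $e=(i,j)$ and an output $o$. There are random functions $b_e(y)$ and $Q_e(y)$ that do not depend on the rows $w_i,w_j$ and whose moments of every order are bounded as $d\to\infty$. They satisfy $b_e-b_{i,o}\prec n^{-1/8}$ and, for $m'\in\{m,m+1\}$,*
$$d\,\partial_{u_i}^{m'}\partial_{u_j}^{m}z_o(y)=\lambda_i^{m'}\lambda_j^m\,\phi^{(m)}(z_j)\Big[w_eb_e\,\phi^{(m'+1)}(z_i)+Q_e\,\phi^{(m')}(z_i)\Big]+O_\prec(n^{-1/8}). \tag{6}$$

*Proof.* **Step 1: the cavity network.** For $\psi=(h,\alpha,\omega)\in\mathbb C^{n+2}$, run the network on the input $y+h$, with the activations of $i$ and $j$ replaced by $\alpha$ and $\omega$. Denote the resulting entire functions by $\hat z$ and $\hat a$. Let $L_\nu$ be the differential of $\hat z_\nu$ at $\psi=0$.

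At $0$, the Jacobian of each $\hat a^{k'}$ has norm at most $Cn^{-1/2}$ in $h$ and at most $Cd^{-1/2}$ in $(\alpha,\omega)$. The independence argument for (5) gives, w.o.p.,
$$|L_\nu(u_i,0,0)|\le Cn^{-1/2}\log d\quad(\nu\ne i),\qquad |L_\nu(u_j,0,0)|\le Cn^{-1/2}\log d\quad(\nu\ne j),$$
$$|L_\nu(0,1,0)|+|L_\nu(0,0,1)|\le Cd^{-1/2}\log d.$$

Put
$$R=n^{1/8},\qquad R'=R\sqrt{d/n},\qquad \varrho=Rn^{-1/2}\log^2d.$$
Let $\mathbb D\subset\mathbb C^4$ be the polydisc $|s|,|t|\le R$, $|\alpha|,|\omega|\le R'$. Define
$$\Xi_{k'}=\big\{\psi:\ \|\psi\|\le d,\ \ |L_\nu\psi|\le\varrho\text{ for all }\nu\notin\{i,j\}\text{ in layers }1,\dots,k'\big\}.$$
This set is convex and depends only on $y$ and $X_1,\dots,X_{k'}$. By the bounds above, w.o.p. $(su_i+tu_j,\alpha,\omega)\in\Xi_l$ at every point of $\mathbb D$.

**Step 2: the cavity network is nearly affine.** Write $\operatorname{rem}$ for a function minus its first-order Taylor polynomial at $0$. We show by induction that, w.o.p. and uniformly on $\Xi_{k'-1}$,
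$$\|\operatorname{rem}\hat z^{k'}\|\le C_\eta\varrho^2\sqrt d,\qquad \|\operatorname{rem}\hat z^{k'}\|_\infty\le C_\eta\varrho^2\sqrt{n\log d}\prec n^{-1/4}. \tag{7}$$

The remainder vanishes for $k'=1$. Suppose (7) holds up to layer $k'$. On $\Xi_{k'}$, every $\hat z_\nu$ with $\nu\notin\{i,j\}$ in these layers lies in the strip $|\operatorname{Im}z|\le1$. Taylor's formula gives
$$|\operatorname{rem}\phi(\hat z_\nu)|\le C_\eta\big(|\operatorname{rem}\hat z_\nu|+\varrho^2\big).$$
The activations of $i$ and $j$ are linear in $\psi$ and have no remainder. Hence $\|\operatorname{rem}\hat a^{k'}\|\le C_\eta\varrho^2$. Since $\operatorname{rem}\hat z^{k'+1}=X_{k'+1}\operatorname{rem}\hat a^{k'}$, the first bound follows at layer $k'+1$.

For the second bound, note that $\operatorname{rem}\hat a^{k'}$ is $C_\eta$-Lipschitz on the convex set $\Xi_{k'}$. This set has a $d^{-3}$-net with $\exp(Cn\log d)$ points, chosen independently of $X_{k'+1}$. Apply the sub-Gaussian tail bound to every row at every net point. The discretization error is $O(d^{-5/2})$, which is negligible. This proves (7).

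Now let $G(s,t,\alpha,\omega)=\hat z_o(su_i+tu_j,\alpha,\omega)$. The row $w_o$ is also independent of $u_i$ and $u_j$. For the output we may therefore use a net of $\mathbb D$, which has only $d^{O(1)}$ points. This gives the stronger bounds
$$\sup_{\mathbb D}|\operatorname{rem}G|\prec R^2/n,\qquad \sup_{\mathbb D}|G|\prec1. \tag{8}$$

**Step 3: the coefficients.** Define $b_e=\sqrt d\,\partial_\alpha G(0)$ and $Q_e=d\,\partial_\alpha\partial_\omega G(0)$. Neither involves $w_i$ or $w_j$.

To bound their moments, use
$$\partial_\alpha\partial_\omega\phi(\hat z_\nu)=\phi'\,\partial_\alpha\partial_\omega\hat z_\nu+\phi''\,\partial_\alpha\hat z_\nu\,\partial_\omega\hat z_\nu.$$
Also use $\|w\cdot v\|_{L^q}\le C_q\big\|\,\|v\|\,\big\|_{L^q}$ for $v$ independent of $w$. By induction over the layers and Hölder's inequality, at $\psi=0$ the first derivatives of each $\hat z_\nu$ in $\alpha,\omega$ are $O(d^{-1/2})$ in every $L^q$. The mixed derivative is $O(1/d)$ in every $L^q$.

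By (8) and Cauchy's estimates, on $\frac12\mathbb D$ we have
$$\partial_\alpha G-b_e/\sqrt d\ \prec\ R^2/(nR')=d^{-1/2}n^{-3/8}.$$
Since $R'\ge R$, every first derivative of $\partial_\alpha\partial_\omega G$ there is $\prec R^2/(nR'^2R)=1/(dR)$. At points whose four coordinates are $\prec1$, it follows that
$$\sqrt d\,\partial_\alpha G=b_e+O_\prec(1/R),\qquad d\,\partial_\alpha\partial_\omega G=Q_e+O_\prec(1/R). \tag{9}$$
Taking the point $(0,0,\phi(z_i(y)),\phi(z_j(y)))$ gives $b_e-b_{i,o}\prec n^{-1/8}$.

**Step 4: restoring the two neurons.** For $\nu\in\{i,j\}$ put $Z_\nu(s,t)=\hat z_\nu(su_i+tu_j,0,0)$. The true pre-activations at $y+su_i+tu_j$ are $Z_j$ and $Z_i+d^{-1/2}w_e\phi(Z_j)$. The extra term and its first derivatives at the origin are $\prec d^{-1/2}$. Step 1 and (7) thus give, for $|s|,|t|\le R$,
$$Z_i=z_i(y)+\lambda_is+O_\prec(n^{-1/4}),\qquad Z_j=z_j(y)+\lambda_jt+O_\prec(n^{-1/4}). \tag{10}$$
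By (5), $|\lambda_i|,|\lambda_j|\le C$ w.o.p. So there is a constant $c_0$ such that $|\operatorname{Im}Z_i|\le1/2$ when $|s|\le c_0$, and $|\operatorname{Im}Z_j|\le1/2$ when $|t|\le c_0$.

Put $\omega=\phi(Z_j)$, $\alpha_0=\phi(Z_i)$ and $\alpha=\phi(Z_i+d^{-1/2}w_e\omega)$. Suppressing the arguments $s,t$ of $G$,
$$\begin{aligned}z_o(y+su_i+tu_j)={}&\big[G(\alpha,\omega)-G(\alpha_0,\omega)\big]\\&+\big[G(\alpha_0,\omega)-G(\alpha_0,0)-G(0,\omega)+G(0,0)\big]\\&+G(\alpha_0,0)+G(0,\omega)-G(0,0).\end{aligned}$$
On $|s|,|t|\le c_0$ we have $\alpha,\alpha_0,\omega\prec1$. By (9) and (10), $d$ times the sum of the two brackets equals
$$\phi(z_j+\lambda_jt)\big[w_eb_e\,\phi'(z_i+\lambda_is)+Q_e\,\phi(z_i+\lambda_is)\big]+O_\prec(1/R),$$
uniformly on this bidisc. The error term is holomorphic. Cauchy's estimate allows us to apply $\partial_s^{m'}\partial_t^m$ at the origin, which gives the right side of (6).

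Three terms remain. By (8) and (10), $G(\alpha_0,0)\prec1$ on $|s|\le c_0$, $|t|\le R$. The other two are $\prec1$ on $|s|\le R$, $|t|\le c_0$. Their derivatives $\partial_s^{m'}\partial_t^m$ at the origin are therefore $\prec R^{-m}\le d^{-2}$. ∎

The unwanted term $Q_e$ in (6) has the same order as the term containing $w_e$. We remove it by combining the two values of $m'$.

**Lemma 6.** *There is a constant $\mu_*>0$, independent of $\eta$, with the following property. Put $\chi_e=\mathbf 1\{|\mu_i|,|\mu_j|\le\mu_*\}$ for $e=(i,j)$. There are polynomials $\Theta_e(g)$, determined by $(u_i,u_j,\mu_i,\mu_j)$, such that:*

*(a) w.o.p., $\sum_e\langle\Phi,\Theta_e\rangle^2\le C\,\mathbb E_g\Phi^2$ for all square-integrable $\Phi$ simultaneously;*

*(b) $\mathbb E\big(d\langle z_o,\Theta_e\rangle-\chi_eB_{i,o}w_e\big)^2\to0$;*

*(c) as an element of $L^2$, $\Theta_e$ is $C$-Lipschitz in its parameters on each set where $\chi_e$ is constant and $\|u_i\|,\|u_j\|\le C$.*

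*Proof.* Let $\Psi_e^{m'}$ be the Hermite polynomial for which Gaussian integration by parts gives
$$\langle\Phi,\Psi_e^{m'}\rangle=\kappa_k^{-m'}\kappa_{k-1}^{-m}\,\mathbb E_g\,\partial_{u_i}^{m'}\partial_{u_j}^m\Phi(y)$$
for smooth $\Phi$ whose derivatives have polynomial growth. It is a bounded constant times the Wick product of $m'$ copies of $u_i\cdot g$ and $m$ copies of $u_j\cdot g$. The inner product of two Wick products of equal degree is the permanent of the matrix of inner products between their directions (Janson, 1997, Chapter 3).

If $e\ne e'$, some neuron of $e$ does not belong to $e'$. By (5), each term of that permanent then has at least $m$ factors that are $\prec n^{-1/2}$. Hence $\langle\Psi_e^{m'},\Psi_{e'}^{m'}\rangle\prec d^{-8}$. The diagonal entries are at most $C$. For each $m'$, the Gram matrix of these $N$ polynomials therefore has norm at most $C$ w.o.p.

For $q\ge2$, put $A_{k,q}(\mu)=\mathbb E\phi^{(q)}(\mu+\sqrt{1-r_k}\,\zeta)$. This is $\sqrt2c_\eta$ times the $(q-2)$-th derivative of the $\mathcal N(0,1-r_k+\eta^2)$ density. At $\mu=0$ it is nonzero for even $q$ and zero for odd $q$. Define
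$$V_k=A_{k,m}A_{k,m+2}-A_{k,m+1}^2.$$
Since $m$ is even, we can choose $\mu_*$ so that $|A_{k,m}|\ge c$ and $|V_k|\ge c$ on $[-\mu_*,\mu_*]$, for all $k<l$ and $\eta\le\eta_0$.

Set $\Theta_e=0$ if $\chi_e=0$. Otherwise set
$$\Theta_e=\frac{A_{k,m}(\mu_i)\,\Psi_e^{m+1}-A_{k,m+1}(\mu_i)\,\Psi_e^{m}}{A_{k-1,m}(\mu_j)\,V_k(\mu_i)}.$$
The coefficients are bounded and smooth, and Wick products are multilinear in their directions. This proves (a) and (c).

For (b), let $Y$ be $b_e$ or $Q_e$, let $q\in\{m,m+1,m+2\}$, and put
$$\Gamma(y)=\phi^{(q)}(z_i(y))\,\phi^{(m)}(z_j(y))-A_{k,q}(\mu_i)A_{k-1,m}(\mu_j).$$
Let $y'$ be a second sample from the cloud. Since $Y$ does not depend on $w_i,w_j$,
$$\mathbb E\big(\mathbb E_g[Y\Gamma]\big)^2=\mathbb E\Big[Y(y)Y(y')\,\mathbb E_{w_i,w_j}\big[\Gamma(y)\Gamma(y')\big]\Big].$$

Integrate first over $w_i$. By Lemmas 3 and 4(a), the conditional law of $(z_i(y),z_i(y'),\mu_i)$ tends to the fixed law of
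$$\big(\mu+\sqrt{1-r_k}\,\zeta,\ \ \mu+\sqrt{1-r_k}\,\zeta',\ \ \mu\big),$$
where $\mu\sim\mathcal N(0,r_k)$ is independent of $\zeta,\zeta'$. The corresponding triple for $j$ does not involve $w_i$. Integrating next over $w_j$ gives an independent limit of the same form, with $r_{k-1}$.

In the limit, $\Gamma(y)$ and $\Gamma(y')$ are independent and centered given the two means. So the inner expectation, which is bounded, tends to $0$ in probability. By the moment bounds, both $\mathbb E_g[Y\Gamma]$ and $w_e\mathbb E_g[Y\Gamma]$ tend to $0$ in $L^2$.

Now average (6) over $g$ and apply Lemma 4(b). Up to an error tending to $0$ in $L^2$,
$$d\langle z_o,\Psi_e^{m'}\rangle=A_{k-1,m}(\mu_j)\Big[w_eB_{i,o}\,A_{k,m'+1}(\mu_i)+(\mathbb E_gQ_e)\,A_{k,m'}(\mu_i)\Big].$$
In the combination defining $\Theta_e$, the terms with $\mathbb E_gQ_e$ cancel. The remaining terms sum to $w_eB_{i,o}$. ∎

### B.5 Proof of Theorem 3

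Let $O$ be a set of $\min\{2,d_l\}$ output neurons, and put $\theta=1/(\beta-\frac12)$. In both cases of the theorem,
$$\theta\le1,\qquad \theta<|O|,\qquad \theta\rho_k<2(1-\rho_k)\quad(k<l).$$
Fix $r$ close to $1$, and then $\eta_0$ small, so that
$$2(r_k-\tilde\rho_k)-\theta\tilde\rho_k\ge c\qquad\text{for all }k<l\text{ and }\eta\le\eta_0. \tag{11}$$

Take $T$ independent clouds, indexed by $t$. Let $\hat F=\sqrt{d_l}\,F/S$ and $\hat f=\sqrt{d_l}\,f/S$, and view them as functions of $y$ through $x=Uy/\sqrt n$. For a vector-valued $\Phi$, an edge $e=(i,j)$ and a number $\vartheta>0$, define
$$\|\Phi\|_*^2=\frac1T\sum_{t\le T}\sum_{o\in O}\langle\Phi_o,\Phi_o\rangle_t,\qquad s_e^2=\frac1T\sum_{t\le T}\sum_{o\in O}\chi_e^t(B_{i,o}^t)^2,\qquad \pi_e=\min\{1,\vartheta/s_e\}.$$
The constants below do not depend on $p$, $\vartheta$, $\eta$ or $T$.

**Step 1: few edges have small $s_e$.** We show that, for $T$ large and then $d$ large,
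$$\mathbb E\pi_e\le C\vartheta^\theta. \tag{12}$$

Condition on everything except $X_l$. By Lemma 4(c), with probability tending to one we have $\|\bar\tau_i^t\|\ge c$ for all $t$. By Lemma 1(c), each vector $B^t=(B_{i,o}^t)_{o\in O}$ then has bounded density. Since $\theta<|O|$, its conditional moment $\mathbb E\|B^t\|^{-\theta}$ is at most $C$.

Put $\bar\chi_e=T^{-1}\sum_t\chi_e^t$. If $\bar\chi_e>0$, Jensen's inequality bounds $s_e^{-\theta}$ by $\bar\chi_e^{-\theta/2}$ times the average of $\|B^t\|^{-\theta}$ over those $t$ with $\chi_e^t=1$. Since $\min\{1,x\}\le x^\theta$,
$$\mathbb E\pi_e\le\mathbb E\min\big\{1,\,C\vartheta^\theta\bar\chi_e^{-\theta/2}\big\}+o(1). \tag{13}$$

By Lemmas 3 and 4(a), $(\mu_i^t)_t$ converges in law to $(\sqrt{\tilde\rho_k}\,\zeta+\sqrt{r_k-\tilde\rho_k}\,\zeta_t)_t$, with independent standard normals. As in Lemma 6, $(\mu_j^t)_t$ converges jointly to an independent vector of the same form for layer $k-1$.

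In this limit, $\bar\chi_e\to P_k(\zeta)P_{k-1}(\zeta')$ almost surely as $T\to\infty$, where
$$P_k(\zeta)=\mathbb P\Big(\big|\sqrt{\tilde\rho_k}\,\zeta+\sqrt{r_k-\tilde\rho_k}\,\zeta_1\big|\le\mu_*\ \Big|\ \zeta\Big)\ \ge\ c\exp\Big(-\frac{\tilde\rho_k\zeta^2}{2(r_k-\tilde\rho_k)}\Big).$$
For the inequality, expand the square in the Gaussian density and use $\cosh\ge1$ on the symmetric interval. By (11), $\mathbb EP_k(\zeta)^{-\theta/2}\le C$ for every $k<l$. Bounded convergence in (13) now gives (12).

**Step 2: a good event.** Put $\vartheta=c_1(\delta p)^{1/\theta}$ and $\epsilon=c_2\vartheta\sqrt p$, for small constants $c_1,c_2$. Thus $\epsilon$ is a constant multiple of $\delta^{1/\theta}p^\beta$. Let $\mathcal H$ be the event that:

1. $\sum_e\pi_e\le pN/10$;
2. $\|\hat F-z^l\|_*\le\epsilon$;
3. the inequality of Lemma 6(a) holds for every cloud;
4. $T^{-1}\sum_{e,t,o}\big(d\langle z_o,\Theta_e^t\rangle_t-\chi_e^tB_{i,o}^tw_e\big)^2\le\epsilon^2d^2$;
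5. all $\|u_i^t\|\le C$, and all of $|\mu_i^t|$, $|B_{i,o}^t|$, $|w_e|$ and $\|z^l\|_*$ are at most $d$.

Each row is independent of the preceding layers and has identity covariance. So (4) and induction over the layers give $\mathbb E\|\hat F-z^l\|_*^2\le C\eta^2$. Choose $\eta\le\eta_0$ so that condition 2 fails with probability at most $\delta/8$.

Next choose $T$ as in Step 1. If $c_1$ is small, (12) and Markov's inequality show that condition 1 fails with probability at most $\delta/8$. Conditions 3–5 fail with probability $o(1)$, by Lemma 6, (5) and the moment bounds. Hence $\mathbb P(\mathcal H)\ge1-\delta/3$ for large $d$.

**Step 3: fixing the side information.** Condition on the base points. The quantities $u_i^t,\mu_i^t,B_{i,o}^t$ consist of $O(Tdn)$ real numbers. Partition $\mathcal H$ into cells so that, on each cell, these numbers vary by at most $d^{-5}$ and the indicators $\mathbf 1\{|\mu_i^t|\le\mu_*\}$ are constant. Since $n\le\sqrt d$, this needs only
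$$\exp\big(O(Tdn\log d)\big)=\exp\big(o(d^2)\big)$$
cells. Fix one point in each nonempty cell, and mark the quantities at that point with a prime.

Suppose that the weights lie in a given cell. Suppose also that deleting a set $P$ of edges gives $\|\hat f-\hat F\|_*\le\epsilon$. Then $\|\hat f-z^l\|_*\le2\epsilon$. By Lemma 6(c) and condition 5, replacing $\Theta,\chi,B$ by their primed versions changes each bracket in condition 4 by $o(1)$, uniformly. Apply condition 3 at the primed point to $\hat f_o-z_o$. This yields
$$\sum_{e\in P}q_e\le C_3\epsilon^2d^2,\qquad q_e:=\frac1T\sum_{t,o}\Big(d\langle\hat f_o,\Theta_e'^{\,t}\rangle_t-\chi_e'^{\,t}B_{i,o}'^{\,t}\,w_e\Big)^2. \tag{14}$$
The constant $C_3$ does not depend on $c_2$ or $\eta$. We take $c_2$ so that $C_3c_2^2\le1/4$.

**Step 4: counting masks.** Fix a cell and a set $P$. The primed quantities are now deterministic. We bound the probability of (14) under the original product law of the weights, without conditioning on the cell.

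Condition on all weights outside $P$. This determines $\hat f$. Each $q_e$ with $e\in P$ is then a nonnegative quadratic polynomial in the single variable $w_e$, with leading coefficient $(s_e')^2$. These variables are independent, with densities at most $1/\sqrt\pi$. Hence
$$\mathbb E\exp(-q_e/\vartheta^2)\le\min\{1,\vartheta/s_e'\}=\pi_e'.$$
By Markov's inequality, (14) has probability at most $\exp(pN/4)\prod_{e\in P}\pi_e'$.

Sum over all $P$ with $|P|\ge pN$. For these sets $1\le3^{|P|}\exp(-pN)$. By condition 1 at the primed point, the sum is at most
$$\exp(-3pN/4)\prod_e(1+3\pi_e')\le\exp(-3pN/4+3pN/10)\le\exp(-pN/3).$$
There are only $\exp(o(d^2))$ cells. Therefore, uniformly in $U$ and $O$,
$$\mathbb P\big(\text{some }p\text{-pruned }f\text{ has }\|\hat f-\hat F\|_*\le\epsilon\big)\le\delta/3+o(1). \tag{15}$$

**Step 5: returning to the sphere.** Choose $U$ and $O$ uniformly at random, independently of everything else. Then $x=Uy/\sqrt n$ has a uniform direction that is independent of its length, and $\mathbb E\|x\|^2=1$.

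Suppose that the weights admit a $p$-pruned $f$ with $\mathrm{err}_2(f)\le\epsilon S/2$. Select one as a function of the weights alone. By positive homogeneity, the expectation of $\|\hat f-\hat F\|_*^2$ over $U$, $O$ and the base points equals
$$|O|\,\mathrm{err}_2(f)^2/S^2\le\epsilon^2/2.$$
For such weights, the event in (15) therefore has conditional probability at least $1/2$. These weights thus have probability at most $2\delta/3+o(1)\le\delta$. Since $\epsilon/2=c\,p^\beta$ with $c=c(l,\gamma,\beta,\delta)$, the theorem follows. ∎
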